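# The Sample Complexity of Stable Multistatic Interferometric Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to small factors, how many cross-correlations a multistatic system needs in order to image every $K$-pixel scene stably. Let $\lambda$ be the wavelength, $R$ the stand-off range and $\Delta$ the pixel spacing. Let $Q$ be the number of pixels in a Fresnel zone, that is, $\lambda R/\Delta^2$ clipped to $[1,K]$. The answer is $KQ$. Below this order the problem is exponentially ill-conditioned for every geometry, bandwidth and choice of pairs. Conversely, $K^{1+\epsilon}Q$ correlations suffice, and $O(KQ\log K)$ suffice under a small-scene condition. At these rates, Generalized Wirtinger Flow with normalized residuals converges geometrically for all scenes and tolerates noise and outliers. We also give a deterministic geometry with $K^{1+o(1)}\max\{Q,\sqrt K\}$ correlations. Stable interferometric imaging thus has quadratic cost in the far field, and wavefront curvature can lower the cost to nearly linear.

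## I. Introduction

### A. Motivation and Objective

In this paper, we study the amount of data needed to recover an arbitrary extended scene from cross-correlations of its scattered field. Yonel, Son and Yazici [1] sought a physical measurement model for this task that is underdetermined in the lifted domain and can be inverted without lifting. They used a far-field approximation and the restricted isometry property (RIP) required by Generalized Wirtinger Flow (GWF) [2], and reported a sample complexity of $O(K^{5/4})$.

We show that this RIP needs order $K^2$ correlations in every geometry. Moreover, in the far field, any design with $O(K^{5/4})$ correlations amplifies worst-case noise by a factor of order at least $\exp(cK^{3/8})$, whatever the algorithm. The objective of [1] can nevertheless be met by using the wavefront curvature that the far-field approximation discards.

Our main result is that the necessary and sufficient number of correlations is

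$$\text{(number of pixels)}\times\text{(number of pixels per Fresnel zone)}.$$

For a scene of side $L$, this gives the following rates, up to factors $K^{o(1)}$.

| Regime | $Q$ | Correlations |
|---|---|---|
| Far field, $R\ge L^2/\lambda$ | $K$ | $K^2$ |
| Wavelength-scale pixels, $R\asymp L$ | $\asymp\sqrt K$ | $K^{3/2}$ |
| $R\le\Delta^2/\lambda$ | $1$ | $K$ |

The mechanism is simple. A scene supported in one Fresnel zone can scatter into narrow beams that reach only a fraction $1/Q$ of the receivers. The correlations involving those receivers must fix its phase relative to all the other $K-1$ degrees of freedom, so about $KQ$ correlations are needed. The matching upper bound rests on showing that no scene concentrates its field much more than this.

### B. Related Work and Advantages of Our Approach

*1) Passive Radar and Interferometric Inversion:* Lifted methods were developed in [3], [4]. The stability bound of Demanet and Jugnon [4] depends on the spectral gap of a graph weighted by the scene's own field, so it is not uniform over scenes. The spectral methods of [5] use random subspace models. Stability from nearly linearly many quadratic measurements is known for Gaussian vectors [6], [7] and for random masks [8]. Our measurement vectors come from free-space propagation alone, and one design serves all scenes. To our knowledge, matching bounds were not previously known for this model.

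*2) Instability of Phase Retrieval:* Comparing $u+v$ with $u-v$ is a standard source of lower bounds [9], [10]. Maretzke and Hohage [11] related the stability of linearized holography to the Fresnel number. Our converse concerns the number of measurements, and it holds for all placements of the sensors.

*3) Methods We Build On:* Replacing an $\ell_2$ isometry by an $\ell_1$ isometry goes back in phase retrieval to [6]. Our convergence proof adapts the subgradient analyses of [12], [13], and normalized backprojection appears in [14]. The use of fourth moments to control lower tails of covariance matrices is in the spirit of [15]. One of our moment bounds uses Bourgain–Demeter decoupling [16] with the variable-coefficient iteration of [17], [18]. The deterministic design transfers to receiver geometry Indyk's combination of uncertainty principles and extractors [19]; see also [20].

### C. Organization of the Paper

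Section II sets up the model. Section III gives the algorithm, the converse and the matching designs. Section IV evaluates $Q$ for the systems in [1], and Section V concludes. The longer proofs are in the Appendix.

## II. Signal Model

### A. Received Data Model

We use the discrete Born model of [1] with its exact bistatic phase and with the constant amplitude factors divided out. The pixel centers form a centered $n\times n$ grid $\mathcal X$ of spacing $\Delta$ in the plane $x_3=0$. We write $K=n^2\ge4$ and $L=n\Delta$.

A *sample* $s$ consists of a receiver position $a$, a transmitter position $a^t$ and a wavenumber $k=\omega/c_0$. Its value on a scene $\rho\in\mathbb C^K$ is

$$f_s(\rho)=\mathbf L_s^H\rho=\sum_{x\in\mathcal X}\rho(x)\,e^{ik(|x-a|+|x-a^t|)}.\tag{1}$$

The sample is *admissible* if $|a|,|a^t|\ge R$ and $0<k\le2\pi/\lambda$. The case $R=\infty$ denotes the far-field model, in which the phase is affine in $x$. We set

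$$Q_0=\frac{\lambda R}{\Delta^2},\qquad Q=\min\{K,\max\{1,Q_0\}\}.$$

### B. Correlated Measurements

A *design* is a list of $P$ pairs $(s,s')$ of admissible samples, with repetitions counted. It records the products $f_s(\rho)\overline{f_{s'}(\rho)}$. Its lifted forward map is

$$\mathcal F(X)=P^{-1/2}\big(\mathbf L_s^HX\mathbf L_{s'}\big)_{(s,s')}.$$

**Definition 1.** The *stability constant* of a design is
$$\sigma=\inf\frac{\|\mathcal F(X)\|_2}{\|X\|_F},$$
where $X$ ranges over the nonzero matrices $\rho\rho^H-\rho'\rho'^H$.

Thus $1/\sigma$ is the worst-case ratio of the error in the lifted scene to the root-mean-square (RMS) error in the data. A single-pixel scene shows that $\sigma\le1$.

Our converse allows autocorrelations, several transmitters and correlations across frequencies. Our constructions use one transmitter and only same-frequency correlations between distinct receivers.

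## III. Stable Multistatic Wave-Based Imaging

We begin with the reason that the sufficient condition used in [1] must be replaced.

**Proposition 1.** *Suppose that a multiple of $\|\mathcal F(\rho\rho^T)\|_2^2$ lies in $[1-\delta,1+\delta]$ for all real unit $\rho$, where $\delta<1$. Then*
$$P\ge\frac{1-\delta}{1+\delta}\,\frac{K^2}{16}.$$

*Proof.* Fix a pair $(s,s')$ in the design. Let $g$ be the longer of $\operatorname{Re}\mathbf L_s$ and $\operatorname{Im}\mathbf L_s$, so that $\|g\|^2\ge K/2$. Define $g'$ likewise, with its sign chosen so that $g\cdot g'\ge0$. The unit bisector $\rho$ of $g$ and $g'$ has $|f_s(\rho)|,|f_{s'}(\rho)|\ge\sqrt K/2$. Hence $\|\mathcal F(\rho\rho^T)\|_2^2\ge K^2/(16P)$, whereas a single pixel gives the value $1$. ∎

The condition $\delta\le0.214$ of [1] therefore forces $P\ge K^2/25$. For large $K$ it cannot hold at the rate stated in [1, Corollary 2].

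### A. GWF Framework with Normalized Residuals

A *block design* has $J$ blocks. Block $b$ consists of two lists of at most $N$ samples each, with a common frequency and no common receiver. Each sample of the first list is correlated with each sample of the second, so $P\le JN^2$.

Let $A_b$ and $A_b'$ be the matrices with rows $N^{-1/2}\mathbf L_s^H$ for the two lists. Put $\mathcal A_b(X)=A_bXA_b'^H$.

**Definition 2.** A block design is a *$\delta$-block isometry* if every Hermitian $X$ of rank at most two satisfies

$$\frac1J\sum_b\Big|\,\|\mathcal A_b(X)\|_F-\|X\|_F\Big|\le\delta\|X\|_F.\tag{2}$$

Since $\|\mathcal F(X)\|_2^2\ge J^{-1}\sum_b\|\mathcal A_b(X)\|_F^2$, condition (2) implies $\sigma\ge1-\delta$. Unlike the RIP, it tolerates a few very bright blocks. It can be verified without lifting.

**Lemma 1.** *Condition (2) holds if both families $(A_b)$ and $(A'_b)$ satisfy*

$$\frac1J\sum_b\big|\,\|A_bu\|^2-1\big|\le\frac\delta8\quad\text{for all unit }u\in\mathbb C^K.\tag{3}$$

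*Proof.* See Appendix A. ∎

Write $\operatorname{sgn}Z=Z/\|Z\|_F$ and $\operatorname{sgn}0=0$, and let $\mathcal P_H$ take the Hermitian part of a matrix. The algorithm is as follows.

- **Inputs:** The data $D_b=\mathcal A_b(\rho\rho^H)+E_b$, where $E_b$ is an error. They define the normalized backprojection
$$Y(z)=\mathcal P_H\Big(\frac1J\sum_bA_b^H\operatorname{sgn}\big(\mathcal A_b(zz^H)-D_b\big)A_b'\Big).$$
- **Initialization:** Let $z_0$ be an eigenvector of $-Y(0)$ for its largest eigenvalue, scaled so that $\|z_0\|^2$ is a median of the numbers $\|D_b\|_F$.
- **Iterations:** Set $z_{t+1}=z_t-\mu_tY(z_t)z_t$, with $\mu_t=0.98^t/48$.

Applying $Y(z)$ to a vector takes $O(JN(K+N))$ operations. The lifted scene is never formed.

**Proposition 2 (Exact and Robust Recovery).** *Suppose (2) holds with $\delta\le10^{-4}$. Let $\rho\neq0$, and let $\mathcal O$ be a set of at most $10^{-4}J$ blocks whose errors are arbitrary. Suppose that*
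$$\eta:=\frac1{J\|\rho\|^2}\sum_{b\notin\mathcal O}\|E_b\|_F\le10^{-4}.$$
*Then for all $t\ge0$,*
$$\min_\theta\|z_t-e^{i\theta}\rho\|\le\max\{0.98^t/8,\;4\eta\}\,\|\rho\|.$$

*Proof.* See Appendix B. ∎

By the Cauchy–Schwarz inequality, $\eta\|\rho\|^2$ is at most the RMS error of the correlations.

### B. Converse Result

The next lemma constructs the narrow beams described in Section I. Let $x_0$ be a pixel nearest the origin, and write pixels as $x_0+\Delta p$ with $p\in\mathbb Z^2$. The torus $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$ carries its uniform probability measure. Constants in this subsection are absolute.

**Lemma 2.** *Let $R\ge2L$, and let $j\ge1$ be an integer with*
$$\beta:=(1500/\pi)^2\max\{j/Q_0,\;j^2/K\}\le1.$$
*There is a real unit scene $u_0$ whose modulations $u_\xi(p)=u_0(p)e^{i\xi\cdot p}$ have the following property. For each admissible sample $s$, there is a set $\mathcal E_s\subset\mathbb T^2$ of measure $\beta$ such that*
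$$\int_{\mathbb T^2\setminus\mathcal E_s}|f_s(u_\xi)|^2\,d\xi\le C4^{-j}.$$

*Proof.* See Appendix C. ∎

**Theorem 1 (Exponential Instability).** *Let $2L\le R\le\infty$. Every design with $P$ correlations satisfies*

$$\sigma\le C\exp\Big(-c\min\Big\{\frac{KQ_0}{P},\;\frac{K}{\sqrt P}\Big\}\Big),\tag{4}$$

*and $\sigma=0$ if $P<K/2$. Both statements remain true if Definition 1 is restricted to real scenes.*

*Proof.* See Appendix D. ∎

*Remark 1.* The bound does not involve the bandwidth, the aperture or the number of receivers. At a given shortest wavelength and range, none of these can compensate for too few correlations.

### C. Achievability Results

Fix $\delta\in(0,10^{-4}]$. Fix also a smooth probability density $\chi$ with compact support
$$\Omega\subset\{y\in\mathbb R^3:\ |y|\ge1,\ y_3>0,\ (y_1,y_2)\ne0\}.$$
A *random receiver* is placed at $Ry$, where $y$ has density $\chi$. For example, $\Omega$ may be a tube around the circular arc of [1].

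Constants may now depend on $\delta$ and $\chi$, and on $\epsilon$ and $c_1$ where these appear. They never depend on $K,\lambda,R$ or $\Delta$.

**Assumption 1.** For a sufficiently large $C_0$, independent of $\epsilon$, we have $\Delta\ge C_0\lambda$ and $C_0L\le R<\infty$. There is one transmitter, at distance at least $R$. All wavenumbers lie in $[\pi/\lambda,2\pi/\lambda]$.

We call the scene *small* if $R\ge C_0L^2/\Delta$, so that range curvature is below a pixel. When $\Delta\gg\lambda$, this is much weaker than the far-field condition. For fixed $\epsilon>0$, put

$$\Lambda=\begin{cases}Q&\text{if the scene is small},\\ \min\{K,K^\epsilon Q\}&\text{otherwise.}\end{cases}$$

**Lemma 3 (Moments of the Scattered Field).** *Under Assumption 1, let $f$ be the value (1) of a unit scene at a random receiver. Then*
$$\big|\mathbb E|f|^2-1\big|\le C(\lambda/\Delta)^3,\qquad \mathbb E|f|^4\le C\Lambda.$$

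*Proof.* See Appendix E. ∎

We use $M$ frequencies with spacing $B/M$. As in [1], $\Delta_{res}=\pi c_0/B$ is the range resolution.

**Assumption 2.** Either $M=1$, or both of the following hold:

1. $\Delta\le\Delta_{res}\le L/M$.
2. For $y\in\Omega$, the horizontal part of $y/|y|+a^t/|a^t|$ has length at least a constant $c_1>0$. This excludes forward scattering.

Draw $G$ clusters of $2N$ independent random receivers. At each frequency, correlate the first $N$ receivers of each cluster with the other $N$. This block design has $J=GM$ and $P=GMN^2$.

**Theorem 2 (Random Geometry).** *Under Assumptions 1 and 2, suppose that*

$$N\ge CM\Lambda,\qquad GMN\ge CK\log K.\tag{5}$$

*Then the design is a $\delta$-block isometry with probability at least $1-2K^{-3}-2e^{-cGN/\Lambda}\ge0.9$. On this event, Proposition 2 applies to all nonzero scenes simultaneously.*

*Proof.* See Appendix F. ∎

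**Theorem 3 (Deterministic Geometry).** *Suppose Assumption 1 holds and the scene is small. There is an explicit single-frequency $\delta$-block isometry with $O(K)$ receivers and*
$$P\le CK\max\{Q,\sqrt K\}\exp\big(C(\log\log K)^3\big).$$
*The receivers form regular grids on a bounded number of spheres. The list of pairs is computable in deterministic polynomial time.*

*Proof.* See Appendix G. ∎

We now combine the two directions.

**Corollary 1 (Sample Complexity).** *Let $\Delta\ge C_0\lambda$ and $C_0L\le R<\infty$. Let $P_*$ be the smallest size of a design with $\sigma\ge1/2$. For every $\epsilon>0$,*
$$cKQ\le P_*\le C_\epsilon K^{1+\epsilon}Q.$$
*For small scenes, $P_*\le CKQ\log K$. Both upper bounds are attained by $\delta$-block isometries. Even the weaker requirement $\sigma\ge K^{-A}$, for fixed $A>0$, forces $P\ge c_AKQ/\log^2K$.*

*Proof.* If $\sigma\ge1/2$, Theorem 1 gives $P\ge K/2$ and $P\ge c\min\{KQ_0,K^2\}$. The same argument gives the last statement. For the upper bounds, apply Theorem 2 with $M=1$, $N=\lceil C\Lambda\rceil$ and $G=\lceil CK\log K/N\rceil$. Then $P=O(K\Lambda\log K)$. ∎

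*Remark 2.* For small scenes, $K$ coherent samples already give a nearly unitary system, by (10) below. The factor $Q$ is therefore the cost of recording correlations in place of the field.

The design in Corollary 1 has $O(K\log K)$ receivers. Bandwidth reduces this number, at the cost of more correlations.

**Corollary 2 (A Single Wideband Array).** *Suppose Assumptions 1 and 2(2) hold, the scene is small, and $\Delta_{res}=\sqrt Q\,\Delta$. Then one cluster of $O(\sqrt{KQ}\log K)$ static receivers, with $M=\lfloor\sqrt{K/Q}\rfloor$ frequencies, suffices for a $\delta$-block isometry.*

*Proof.* Assumption 2(1) holds, and (5) holds with $G=1$ and $N=\lceil2C\sqrt{KQ}\log K\rceil$. ∎

Here the pixels are finer than the range resolution by the factor $\sqrt Q$.

## IV. Numerical Illustration

We report no simulations, but we evaluate $Q$ for the two systems simulated in [1]. Both have $K=625$ and $R\approx10$ km.

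| System | $\lambda$ | $\Delta$ | $Q$ |
|---|---|---|---|
| Active | 0.030 m | 2.4 m | about 52 |
| Passive | 0.158 m | 12 m | about 11 |

The data in [1] were generated with the exact bistatic phase, and both values of $Q$ are far below $K$. Those experiments therefore lie outside the far field, and their success is consistent with Theorem 1. Our constants are too large for quantitative predictions at this size.

## V. Conclusion

We have shown that stable interferometric imaging of all $K$-pixel scenes takes about $KQ$ correlations. Well below this number, no geometry or algorithm avoids exponential noise amplification. Slightly above it, a suitable geometry has a nearly optimal stability constant and can be inverted without lifting.

The bounds differ by a factor $\log K$ for small scenes and $K^\epsilon$ in general. The deterministic design has the optimal exponent only for $Q\ge\sqrt K$. Our constructions spread the receivers in three dimensions, and we do not prove achievability on an exact circular arc. All results concern worst-case scenes in the discrete Born model. Particular scenes may need far fewer correlations, and off-grid scatterers are not treated.

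## Appendix: Proofs

For matrices, $\|\cdot\|$ is the operator norm and $\langle X,Z\rangle=\operatorname{Re}\operatorname{tr}(X^HZ)$.

### A. Proof of Lemma 1

Write $X=UZU^H$, where $U$ has two orthonormal columns, and put $\Gamma_b=U^HA_b^HA_bU-I$. Let $y_{b0},\dots,y_{b3}$ be the coefficients of $\Gamma_b$ in the basis formed by the identity and the three Pauli matrices.

At the two unit eigenvectors of the $l$th Pauli matrix, the quadratic form of $\Gamma_b$ equals $y_{b0}\pm y_{bl}$. Also,
$$\max\{|y_{b0}|,|y_{bl}|\}=\tfrac12\big(|y_{b0}+y_{bl}|+|y_{b0}-y_{bl}|\big).$$
By (3), each of the four coefficients has mean modulus at most $\delta/8$. Hence $\|\Gamma_b\|$ has mean at most $\delta/2$. The same holds for the matrices $\Gamma_b'$ built from $A_b'$.

Let $e_b=\max\{\|\Gamma_b\|,\|\Gamma_b'\|\}$, which has mean at most $\delta$. The squared singular values of $A_bU$ and $A_b'U$ lie in $[1-e_b,1+e_b]$. Thus $\|\mathcal A_b(X)\|_F$ lies between $(1-e_b)\|X\|_F$ and $(1+e_b)\|X\|_F$, and (2) follows. ∎

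### B. Proof of Proposition 2

By scaling, assume $\|\rho\|=1$, and put $\varepsilon=10^{-4}$. By (2), every Hermitian $Z$ of rank at most two satisfies

$$|\langle Y(z),Z\rangle|\le(1+\varepsilon)\|Z\|_F.\tag{6}$$

In particular, $\|Y(z)\|\le1+\varepsilon$.

Let $X=zz^H-\rho\rho^H$. The number $\langle\operatorname{sgn}(\mathcal A_bX-E_b),\mathcal A_bX\rangle$ is at least $\|\mathcal A_bX\|_F-2\|E_b\|_F$, and also at least $-\|\mathcal A_bX\|_F$. We use the first bound outside $\mathcal O$ and the second on $\mathcal O$. Then (2) gives

$$\langle Y(z),X\rangle\ge(1-3\varepsilon)\|X\|_F-2\eta.\tag{7}$$

*Initialization.* Outside $\mathcal O$, the numbers $\big|\|D_b\|_F-1\big|$ sum to at most $2\varepsilon J$. By Markov's inequality, any median of the $\|D_b\|_F$ is within $0.01$ of $1$.

Let $v=z_0/\|z_0\|$. By (7) at $z=0$, the quadratic form of $-Y(0)$ is at least $1-5\varepsilon$ at $\rho$, and hence also at $v$. Applying (6) to $vv^H+\rho\rho^H$ gives
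$$2(1-5\varepsilon)\le(1+\varepsilon)\sqrt{2+2|v^H\rho|^2}.$$
So $1-|v^H\rho|^2\le24\varepsilon$, and $v$ is within $\sqrt{48\varepsilon}<0.07$ of $\rho$ up to phase. Writing $e_t=\min_\theta\|z_t-e^{i\theta}\rho\|$, we obtain $e_0\le1/8$.

*Iterations.* Put $r_t=0.98^t/8$ and $b_t=\max\{r_t,4\eta\}\le1/8$, and suppose $e_t\le b_t$. Rotate $\rho$ so that $h=z_t-\rho$ has norm $e_t$. Then $\rho^Hh$ is real, so
$$\|X\|_F\ge\|\rho h^H+h\rho^H\|_F-e_t^2\ge\sqrt2e_t-e_t^2.$$
Since $X=z_th^H+hz_t^H-hh^H$, inequalities (6) and (7) give
$$2\operatorname{Re}\,h^HY(z_t)z_t\ge(1-3\varepsilon)(\sqrt2e_t-e_t^2)-2\eta-(1+\varepsilon)e_t^2\ge e_t-2\eta.$$
Also $\|Y(z_t)z_t\|^2\le3/2$. Therefore
$$e_{t+1}^2\le e_t^2-\mu_t(e_t-2\eta)+\tfrac32\mu_t^2.$$
Because $\mu_t=r_t/6\le b_t/6$, the right side is largest at $e_t=b_t$, where it is at most $b_t^2-\mu_tb_t/4$. If $b_t=r_t$, this equals $\frac{23}{24}r_t^2\le r_{t+1}^2$. Otherwise it is at most $(4\eta)^2$. In both cases $e_{t+1}\le b_{t+1}$. ∎

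### C. Proof of Lemma 2

Set $W=\min\{\sqrt{jQ_0},n\}/30$. Then $\beta=(50j/\pi W)^2$, so $W\ge j$.

Let $w(t)=(1-t^2/W^2)_+^j$, and let $u_0$ be $w(p_1)w(p_2)$ divided by its norm. Its support lies in the scene. We have $w\ge3/4$ on $|t|\le W/(2\sqrt j)$, and this interval contains at least $W/(2\sqrt j)$ integers. Hence

$$\sum_pw(p_1)^2w(p_2)^2\ge\frac{W^2}{13j}.\tag{8}$$

*The phase is nearly affine.* Write the phase of (1) at $x_0+\Delta z$ as $\theta_s+\xi_s\cdot z+\psi(z)$, where $\psi$ vanishes to second order at $0$. We claim that $\psi$ is holomorphic, with $|\psi|\le j/2$, on the polydisc $|z_1|,|z_2|\le2W$. This is trivial for $R=\infty$.

Otherwise, let $d=|x_0-a|\ge R/2$, $\nu=(x_0-a)/d$ and $\zeta=\Delta z$. On the polydisc, $\|\zeta\|\le d/10$. The distance to $a$ continues analytically as $d\sqrt{1+q}$, where
$$q=\frac{2\nu\cdot\zeta}d+\frac{\zeta\cdot\zeta}{d^2},\qquad|q|\le\frac{2.1\|\zeta\|}d.$$
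We use the bound
$$\big|\sqrt{1+q}-1-q/2\big|\le|q|^2/4\qquad(|q|\le1/2).\tag{9}$$
It shows that the non-affine part of the distance is at most $2\|\zeta\|^2/d\le4\|\zeta\|^2/R$. The same holds for the transmitter. Thus $|\psi|\le128\pi W^2/Q_0\le j/2$.

*Fourier decay.* For real $z$, let $g(z)=w(z_1)w(z_2)e^{i\psi(z)}$. In each variable, $g$ has a Lipschitz derivative of order $j-1$. Inside its support, Cauchy's estimate on circles of radius $W$ gives
$$|\partial_1^jg|\le j!\,W^{-j}5^je^{j/2}\le(9j/W)^j.$$
The $j$th forward difference of $g$ in $p_1$ is an average of this derivative. It is nonzero at no more than $12W^2$ lattice points.

Let $\hat g(\xi)=\sum_pg(p)e^{i\xi\cdot p}$. For $50j/W\le|\xi_1|\le\pi$ we have $|e^{i\xi_1}-1|\ge27j/W$. Parseval's identity gives
$$\int_{|\xi_1|>50j/W}|\hat g|^2\le12W^2\,9^{-j},$$
and likewise in $\xi_2$.

Take $\mathcal E_s$ to be the square of half-side $50j/W$ about $-\xi_s$. By (8), the integral in the lemma is at most $312j\,9^{-j}\le312\cdot4^{-j}$. ∎

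### D. Proof of Theorem 1

If $P<K/2$, some real $\rho\ne0$ has $f_s(\rho)=0$ for the first sample of every pair. Then $\sigma=0$.

Assume $P\ge K/2$, and set
$$j=\big\lfloor c\min\{KQ_0/P,\;K/\sqrt P\}\big\rfloor.$$
If $j=0$, then (4) follows from $\sigma\le1$. Otherwise, for small $c$, Lemma 2 applies with $\beta\le K/(100P)$.

*Choosing the beam.* List each pair in both orders, which gives $2P$ ordered pairs. Call $(s,s')$ *lit* by $\xi$ if $\xi\in\mathcal E_s\cup(-\mathcal E_s)$. Define
$$T(\xi)=\frac1P\sum_{(s,s')\text{ not lit}}\big(|f_s(u_\xi)|^2+|f_s(u_{-\xi})|^2\big).$$
For uniform $\xi$, the expected number of lit pairs is at most $4P\beta\le K/25$, and $\mathbb ET\le C4^{-j}$. By Markov's inequality, some $\xi$ has at most $3K/25$ lit pairs and $T(\xi)\le3C4^{-j}$.

Let $u$ be the longer of $\operatorname{Re}u_\xi$ and $\operatorname{Im}u_\xi$, scaled to unit norm. Since $u_{-\xi}=\overline{u_\xi}$,
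$$|f_s(u)|^2\le|f_s(u_\xi)|^2+|f_s(u_{-\xi})|^2.$$

*Choosing the second component.* Let $V$ be the space of real $v\perp u$ such that $f_{s'}(v)=0$ for every lit pair $(s,s')$. Then $\dim V\ge K-1-6K/25\ge K/2$.

By Bessel's inequality, for each $s'$ the mean of $|f_{s'}(v)|^2$ over an orthonormal basis of $V$ is at most $K/\dim V\le2$. Hence some unit $v\in V$ satisfies
$$\frac1P\sum_{\text{ordered pairs}}|f_s(u)|^2|f_{s'}(v)|^2\le2T(\xi).$$

The scenes $\rho_\pm=(u\pm v)/\sqrt2$ are real and orthonormal. Their lifted difference is $X=uv^T+vu^T$, with $\|X\|_F=\sqrt2$. Finally, $\|\mathcal F(X)\|_2^2\le4T(\xi)\le12C4^{-j}$, which proves (4). ∎

### E. Proof of Lemma 3

The transmitter contributes a unimodular factor that does not depend on the receiver. We absorb it into the unit scene $u$. With $h(y)=|y|$,
$$f(y)=\sum_xu(x)\,e^{ikRh(y-x/R)}.$$
Write $\nu=y/|y|$ and $\Pi=I-\nu\nu^T$.

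Say that a phase $\Phi$ has *rate* $\tau$ if, on $\Omega$, $|\nabla\Phi|\ge c\tau$ and its derivatives of orders one to four are $O(\tau)$. Three integrations by parts then give $\left|\int e^{i\Phi}\chi\right|\le C(1+\tau)^{-3}$.

*1) Second moment.* The phase difference of pixels $x$ and $x'$ has gradient
$$-k\,\Pi(x-x')/|y|+O(k|x-x'|L/R).$$
For horizontal $p$ we have $|\Pi p|\ge\nu_3|p|$, so this phase has rate $k|x-x'|$. The covariance matrix therefore has unit diagonal and off-diagonal absolute row sums $O((\lambda/\Delta)^3)$. This proves the first claim, and the argument applies to any smooth density compactly supported in $\{y_3>0\}$.

Since $|f|^2\le K$, we also get $\mathbb E|f|^4\le CK$.

*2) Fourth moment for small scenes.* Put
$$\Phi=kR\big[h(y-\tfrac{x_1}R)+h(y-\tfrac{x_2}R)-h(y-\tfrac{x_3}R)-h(y-\tfrac{x_4}R)\big],$$
where $x_1,\dots,x_4$ are pixels. By Schur's test,
$$\mathbb E|f|^4\le\max_{x_1,x_2}\sum_{x_3,x_4}\Big|\int e^{i\Phi}\chi\Big|.$$
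Let $b=x_1+x_2-x_3-x_4\in\Delta\mathbb Z^2$.

Suppose $b\ne0$. Taylor's formula gives $\Phi=-k\,b\cdot\nabla h+O(kL^2/R)$ in $C^4$. Since $L^2/R\le|b|/C_0$, the rate is $k|b|$. Each $b$ occurs at most $K$ times. These terms contribute at most $CK(\lambda/\Delta)^3\le CQ_0$, because $Q_0\ge K\lambda/\Delta$ for small scenes.

Suppose $b=0$, and put $p=x_3-x_1$ and $q=x_4-x_1$. Then
$$\Phi=\frac kR\int_0^1\!\!\int_0^1\nabla^2h\Big(y-\frac{x_1+sp+tq}R\Big)[p,q]\,ds\,dt.$$
Direct differentiation gives
$$\nabla^3h(y)[p,q,\cdot]=-|y|^{-2}\big[(q\cdot\nu)\Pi p+(p\cdot\nu)\Pi q+(\Pi p\cdot\Pi q)\nu\big].$$
Suppose this vanishes for nonzero horizontal $p,q$. Then $\Pi p$ and $\Pi q$ are nonzero and orthogonal, so $p\cdot\nu=q\cdot\nu=0$ and $p\perp q$. This makes $\nu$ vertical, which is excluded on $\Omega$.

By compactness, the displayed vector has length at least $c|p||q|$. As $L/R$ is small, $\Phi$ has rate $k|p||q|/R$. The sum $p+q$ is fixed, so each value of the shorter of $p,q$ occurs at most twice. These terms contribute at most
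$$C\sum_{l\in\mathbb Z^2}(1+|l|^2/Q_0)^{-3}\le C(1+Q_0).$$
Together with the bound $CK$, this gives $\mathbb E|f|^4\le CQ$.

*3) Fourth moment in general.* We use the following form of [16, Theorem 1.1]. Let $q$ be a quadratic form on $\mathbb R^2$ with eigenvalues in a fixed compact subset of $(0,\infty)$. Divide $[-\frac12,\frac12]^2$ into squares $\theta$ of side $1/H$. If the spectrum of $F_\theta$ lies within $H^{-2}$ of the graph of $q$ over $\theta$, then
$$\Big\|\sum_\theta F_\theta\Big\|_{L^4(\mathbb R^3)}\le C_\epsilon H^\epsilon\Big(\sum_\theta\|F_\theta\|_{L^4(\mathbb R^3)}^2\Big)^{1/2}.$$

Let $0<\epsilon<1$, $H=\lceil K^\epsilon\rceil$ and $\kappa=kR$. We may assume that $K$ is large in terms of $\epsilon$. Rescale the pixels to $\xi=x/R$. For a square $\tau$, let $u_\tau$ and $f_\tau$ be the parts of $u$ and $f$ coming from $\xi\in\tau$.

Let $\Omega_s$ be the $s$-neighborhood of $\Omega$. All neighborhoods used below have $s=O(H^{-3}/\epsilon)$, so they lie in a fixed compact set $\Omega^*\subset\{y_3>0\}$.

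*Claim.* Let $\tau$ have side $r$, with $H^3\kappa^{-1/2}\le r\le H^{-3}$, and divide it into $H^2$ equal squares $\theta$. With $s'=s+CH^{-3}$,
$$\|f_\tau\|_{L^4(\Omega_s)}\le C_\epsilon H^\epsilon\Big(\sum_\theta\|f_\theta\|^2_{L^4(\Omega_{s'})}\Big)^{1/2}+C_\epsilon\|u_\tau\|.$$

To prove this, let $\xi_0$ be the center of $\tau$, and write
$$\xi=\xi_0+r\zeta,\qquad y=\xi_0+t\big(v,\sqrt{1-|v|^2}\big).$$
On $\Omega^*$ we have $t\asymp1$ and $|v|\le1-c$, and the Jacobian is comparable to $1$. Moreover,
$$|y-\xi|=t-r\,v\cdot\zeta+r^2\,\frac{|\zeta|^2-(v\cdot\zeta)^2}{2t}+O(r^3),$$
where the error bound also holds for derivatives in $(v,t)$.

Near a point $(v_0,t_0)$, use the coordinates $V=-\kappa r(v-v_0)$ and $T=-\kappa r^2(t-t_0)$. Let $\mathcal B=[-H^3,H^3]^3$ in these coordinates. Its double has diameter $O(H^{-3})$ in $y$. On the double,
$$\kappa|y-\xi|=\kappa t+c_\zeta+V\cdot\zeta+Tq(\zeta)+e_\zeta(V,T),\qquad q(\zeta)=\frac{|\zeta|^2-(v_0\cdot\zeta)^2}{2t_0^2}.$$
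Here $c_\zeta$ is constant and $e_\zeta(0)=0$. As a function of $(V,T)/H^3$, each derivative of $e_\zeta$ is $O(rH^3+H^6/(\kappa r^2))=O(1)$.

Let $\varphi$ be a fixed bump function rescaled to equal $1$ on $\mathcal B$ and vanish off $2\mathcal B$. The Fourier transform of $\varphi e^{ie_\zeta}$ is $O_A(H^9(1+H^3|\cdot|)^{-A})$ for every $A$. By the Hausdorff–Young inequality, deleting its frequencies outside the ball of radius $H^{-2}$ changes this function by $O_A(H^{-A})$ in $L^4$, again for every $A$.

Make this deletion in each term of $\varphi e^{-i\kappa t}f_\theta$. The errors sum to at most $C_AH^{-A}\sqrt K\|u_\tau\|\le C_\epsilon H^{-1}\|u_\tau\|$. Decoupling now gives
$$\|f_\tau\|_{L^4(\mathcal B)}\le C_\epsilon H^\epsilon\Big(\sum_\theta\|f_\theta\|_{L^4(2\mathcal B)}^2\Big)^{1/2}+C_\epsilon|\mathcal B|^{1/4}\|u_\tau\|.$$
This inequality keeps its form in the variable $y$. Cover $\Omega_s$ by such boxes with boundedly overlapping doubles. Summing fourth powers and using Minkowski's inequality proves the claim.

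Now divide the rescaled scene into $H^6$ equal squares. The triangle and Cauchy–Schwarz inequalities cost a factor $H^3$. Apply the claim repeatedly until the side falls below $\max\{H^3\kappa^{-1/2},\Delta/R\}$. This takes at most $1/(2\epsilon)$ steps and costs $C_\epsilon H^{1/2}$.

Since $R^2/(\kappa\Delta^2)\le Q_0$, each final square $\theta$ contains at most $CH^6Q$ pixels. Part 1, applied with a density positive on $\Omega^*$, gives
$$\|f_\theta\|_{L^4(\Omega^*)}^4\le\|f_\theta\|_\infty^2\|f_\theta\|_{L^2(\Omega^*)}^2\le CH^6Q\|u_\theta\|^4.$$
Altogether $\mathbb E|f|^4\le C_\epsilon H^{20}Q$. Replacing $\epsilon$ by $\epsilon/20$ completes the proof. ∎

### F. Proof of Theorem 2

Put $\alpha=\delta/72$. By Lemma 3 and the choice of $C_0$, we have $\|\mathbb E\mathbf L\mathbf L^H-I\|\le\alpha$ at each frequency.

*1) One receiver.* Let $\mathbf L_1,\dots,\mathbf L_M$ be the measurement vectors of one receiver. We claim that
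$$\Big\|\sum_m\mathbf L_m\mathbf L_m^H\Big\|\le CK.$$
This is clear for $M=1$. For $M>1$, put
$$\vartheta_x=\frac{\pi(|x-a|+|x-a^t|)}{M\Delta_{res}}.$$
After absorbing unimodular factors into $u$, we have $\mathbf L_m^Hu=\sum_xu(x)e^{i(m-1)\vartheta_x}$.

Majorize the sum over $m$ by twice the Fejér weights of order $2M$. The resulting kernel is at most $CM(1+M\operatorname{dist}(\vartheta,2\pi\mathbb Z))^{-2}$. By Schur's test, it suffices to show that each arc of length $1/M$ contains $O(K/M)$ of the $\vartheta_x$.

By Assumption 2(2), $\vartheta_x$ is monotone along one of the two grid directions, with increments comparable to $\Delta/(M\Delta_{res})$. By Assumption 2(1), each grid line passes through the arc $O(L/(M\Delta_{res}))$ times, with $O(\Delta_{res}/\Delta)$ pixels per passage. Summing over the $n$ lines proves the claim.

*2) Concentration tools.* Let $X_i$ be independent positive semidefinite $K\times K$ matrices with $\|X_i\|\le b_0$. Let $\Sigma=\sum X_i$, and let $m_-$ and $m_+$ be the extreme eigenvalues of $\mathbb E\Sigma$. The matrix Chernoff bounds [21, Theorem 5.1.1] imply
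$$\mathbb E\lambda_{\min}(\Sigma)\ge(1-\tfrac\alpha2)m_--\frac{b_0\log K}\alpha,\qquad
\mathbb P\{\lambda_{\max}(\Sigma)\ge(1+\alpha)m_+\}\le Ke^{-\alpha^2m_+/(3b_0)}.$$

We also use the following result of [22]. Let $Z$ be a function of independent variables, and let $Z^{(i)}$ be its value after the $i$th variable is resampled. Write $\mathbb E'$ for expectation over the resampling. If $\sum_i\mathbb E'(Z-Z^{(i)})_+^2\le v$ almost surely, then $\mathbb P\{Z>\mathbb EZ+t\}\le e^{-t^2/(4v)}$.

Take $Z=-\lambda_{\min}(\Sigma)$, and let $u$ be a minimizing unit vector. Then $Z-Z^{(i)}\le u^HX_i'u$, where $X_i'$ is the resampled matrix. So we may take
$$v=\sup_{\|u\|=1}\sum_i\mathbb E(u^HX_iu)^2.$$

*3) All subsets of blocks.* For a set $S$ of blocks, write $\Sigma_S=\sum_{b\in S}A_b^HA_b$ as a sum over the $GN$ independent receivers. Step 1 gives $b_0=CK/N$. Lemma 3 gives
$$v\le GN\,(M/N)^2\,C\Lambda=CJM\Lambda/N.$$

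The second condition in (5) gives $\mathbb E\lambda_{\min}(\Sigma_S)\ge|S|-2\alpha J$. Hence
$$\mathbb P\{\lambda_{\min}(\Sigma_S)<|S|-3\alpha J\}\le\exp\big(-cJN/(M\Lambda)\big).$$
By the first condition in (5), a union bound over all $2^J$ sets $S$ has total probability at most $e^{-c'GN/\Lambda}$. For the set of all blocks, we also have $\lambda_{\max}\le(1+3\alpha)J$, except with probability $K^{-3}$.

Suppose none of these exceptional events occurs. Given a unit vector $u$, take $S=\{b:\|A_bu\|<1\}$. Then
$$\sum_b\big|\|A_bu\|^2-1\big|=\sum_b\big(\|A_bu\|^2-1\big)+2\sum_{b\in S}\big(1-\|A_bu\|^2\big)\le9\alpha J.$$
This is (3). The same argument applies to $(A_b')$, and Lemma 1 completes the proof. ∎

### G. Proof of Theorem 3

Put $\alpha=\delta/72$, $T=\lceil4/\alpha\rceil$ and $k=2\pi/\lambda$. Define
$$R_1=\max\{R,\Delta L/\lambda\},\qquad Q_1=\lambda R_1/\Delta^2=\max\{Q_0,\sqrt K\}.$$
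For $1\le l\le2T$ and $q\in\{0,\dots,n-1\}^2$, place a receiver at
$$r_l\big(v_q,\sqrt{1-|v_q|^2}\big),\qquad r_l=\frac{R_1}{1-l/(4T)},\qquad v_q=\frac{\lambda q}L.$$
The first $T$ layers supply the matrices $A_b$. The other $T$ supply the $A_b'$ by the same rule. We verify (3) for the first family; the proof for the second is identical.

*1) Each layer is nearly unitary.* Let $B_l$ have rows $K^{-1/2}\mathbf L_s^H$ for the receivers of layer $l$. Define
$$U_l(q,x)=K^{-1/2}\exp\Big(ik\Big[r_l-v_q\cdot x+\frac{|x|^2}{2r_l}+|x-a^t|\Big]\Big).$$
Up to unimodular diagonal factors, this is the two-dimensional discrete Fourier matrix, so it is unitary.

The exact distance from $x$ to the receiver is $r_l\sqrt{1+w}$, where $w=-2v_q\cdot x/r_l+x\cdot x/r_l^2$. For complex $x$ with $|x_1|,|x_2|\le L$, we have $|w|\le6\lambda L/(\Delta R_1)\le1/2$. By (9), the phase $e(q,x)$ omitted from $U_l$ satisfies
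$$|e|\le C\lambda K/R_1\le C/C_0^2.$$
Thus $|e^{ie}-1|\le\alpha/4$ on this polydisc.

Expand $e^{ie}-1=\sum_jc_j(q)(x/L)^j$ over multi-indices $j$. Cauchy's estimate gives $|c_j|\le\alpha/4$, and $|(x/L)^j|\le2^{-|j|}$ on the scene. Each term multiplies $U_l$ on the left and right by diagonal matrices. Therefore

$$\|B_l-U_l\|\le\alpha.\tag{10}$$

*2) An uncertainty principle.* Van der Corput's estimate [23, Theorem 2.2] gives, for real $\xi$ and $\vartheta\neq0$,
$$\Big|\sum_{p=0}^{n-1}e^{i(\pi\vartheta p^2+\xi p)}\Big|\le C\big(n|\vartheta|^{1/2}+|\vartheta|^{-1/2}\big).$$
For $l\ne l'$, each entry of $U_lU_{l'}^H$ is, up to phase, $1/K$ times a product of two such sums with $\vartheta=(l'-l)/(4TQ_1)$. Since $Q_1^2\ge K$, its modulus is at most $\gamma:=CTQ_1/K$, where $C\ge1$.

Put $s_0=\max\{1,\lfloor1/\gamma\rfloor\}\le K$. By Gershgorin's theorem, any $s_0$ distinct rows of the matrices $U_l$ have a Gram matrix of norm at most $2$.

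Let $\mathcal I$ be the set of the $TK$ receivers. For a unit scene $u$, define a probability distribution on $\mathcal I$ by $\pi_u(l,q)=|(U_lu)_q|^2/T$. Its $s_0$ largest atoms have total mass at most $2/T$, and each other atom is at most $2/(Ts_0)$. Removing those $s_0$ atoms and renormalizing gives a distribution with all atoms at most $1/s_0$. Its $\ell_1$ distance from $\pi_u$ is at most $4/T\le\alpha$.

Define $\pi_u'$ in the same way from $B_l$. By (10), $\|\pi_u'-\pi_u\|_1\le3\alpha$.

*3) The blocks.* Let $J$ be the largest power of two not exceeding $s_0$. The extractors of [24] extract all the min-entropy from $m$ bits, with any fixed error, using $O(\log^3m)$ seed bits. They give a polynomial-time map
$$\operatorname{Ext}:\mathcal I\times[D]\to[J],\qquad D\le C\exp\big(C(\log\log K)^3\big),$$
with the following property. If $i$ has all atoms at most $1/J$, and $y$ is independent and uniform, then the law of $\operatorname{Ext}(i,y)$ is within $\alpha^2$ of uniform in $\ell_1$. For $J=1$, take the constant map.

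List receiver $i$ in block $b$ once for each $y$ with $\operatorname{Ext}(i,y)=b$. Put $N_0=TKD/J$, and let $\tilde A_b$ have rows $N_0^{-1/2}\mathbf L_i^H$. Then
$$\|\tilde A_bu\|^2=\frac JD\sum_{\operatorname{Ext}(i,y)=b}\pi_u'(i).$$
Pushing measures forward does not increase $\ell_1$ distance. Step 2 therefore gives
$$\frac1J\sum_b\big|\|\tilde A_bu\|^2-1\big|\le3\alpha+\alpha+\alpha^2\le5\alpha.$$

Apply the extractor property also to the uniform distribution on $\mathcal I$. It shows that at most $\alpha J$ lists are longer than $N:=(1+\alpha)N_0$. Discard these blocks, which are the same for both families, and normalize the rest by $N^{-1/2}$. The left side of (3) is then at most $5\alpha/(1-\alpha)+\alpha\le\delta/8$. By Lemma 1, the design is a $\delta$-block isometry.

Finally, $J\ge c\max\{1,K/Q_1\}$, so
$$P\le JN^2\le CD^2K\min\{K,Q_1\}=CD^2K\max\{Q,\sqrt K\}.\qquad∎$$
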